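# Fault detection and isolation for linear structured systems with unknown parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fault detection and isolation (FDI) by a single filter that knows only the zero/nonzero/arbitrary pattern of the system matrices. The system has $n$ states and $q$ faults, and evolves in discrete time, from rest and without noise. The filter must name the active faults at a fixed time, for every parameter value and almost every fault signal. We first show that the colorability condition of Jia, Trentelman and Camlibel, which gives a separate observer of order $n$ for each parameter value, also gives such a filter. It reads $q(n-q+2)$ samples and has order $q(q+1)(n-q+1)+1$. A counterexample shows that solvability of the FDI problem for each parameter value is not enough. Next, for all $n\ge q\ge2$, we construct a colorable system for which no such filter reads fewer samples. Finally, we prove that for this system every such filter given by semialgebraic maps has order at least $(1-3/\sqrt q)\,q^2(n-q+1)$, however many samples it reads. The worst-case order of semialgebraic filters over colorable systems with $n$ states is therefore $(4/27+o(1))n^3$.

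## I. Introduction

The subject of this paper is the FDI problem for linear time-invariant systems whose parameters are unknown. For a known system, Massoumnia [1] characterized when an observer can confine different faults to independent output subspaces. Rapisarda, Everts and Camlibel [2] applied this approach to systems on graphs. Jia, Trentelman and Camlibel [3] extended it to structured systems given by zero/nonzero/arbitrary patterns [4]. They proved that the FDI problem is solvable for every member of the family if an associated graph is colorable.

The test in [3] uses only the pattern, but the observer that it guarantees is built from the numerical matrices. We ask whether the result can be strengthened so that one filter serves the whole family, and at what cost in time and in state dimension.

Two lines of research bear on this question. The first replaces the model by data. FDI filters are designed from recorded experiments in [5], [6], and fault matrices are identified up to an equivalence in [7]. These methods belong to the same circle of ideas as the fundamental lemma [8]. The shortest identification experiment with known inputs was determined in [9]. Our filter collects windows of data until their rank stalls, as is done there, and our sample count is of the same kind. Labelling unobserved inputs through a triangular impact matrix is familiar from econometrics [10].

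The second line concerns memory. Raz [11] proved that learning parities takes quadratic memory or exponentially many samples. Related bounds for real regression appear in [12]–[14]. These works count bits, and their regressors have no shift structure. Here the regressors are overlapping windows of one trajectory, and a bound quadratic in the number of parameters is false in general. From [11] we borrow the idea of following the linear equations that the memory holds about the parameters. Counting real numbers by differentials and transcendence degrees is known from [15], [16]. The new step is a specialization argument, which gives the asymptotically exact order. We know of no earlier lower bound on the order of nonlinear FDI filters that use only a pattern.

We consider noise-free discrete-time systems started from rest, and require an exact verdict for almost every fault signal. In this setting we obtain three results.

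1. Every colorable structured system has a parameter-free filter that reads $q(n-q+2)$ samples and has order $q(q+1)(n-q+1)+1$. Colorability cannot be weakened to solvability.
2. For all $n\ge q\ge2$, this number of samples is exactly optimal in the worst case.
3. For semialgebraic filters, this order is optimal in the worst case up to a factor $1+O(q^{-1/2})$, regardless of the number of samples. It can be cubic in $n$, although the system matrices have only $O(n^2)$ entries.

Section II collects background and states the problem. Section III constructs the filter. Sections IV and V prove the two lower bounds, and Section VI lists open questions.

## II. Preliminaries and problem statement

We write $[q]=\{1,\dots,q\}$. The $i$th column of a matrix $M$ is $M_i$, and $M_S$ consists of the columns indexed by $S$. A tuple of vectors is read as one stacked column. "Almost every" and "null" refer to Lebesgue measure.

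### A. Linear structured systems and colorability

Consider the system
$$x(t+1)=Ax(t)+Lf(t),\qquad y(t)=Cx(t),\qquad x(0)=0,\tag{1}$$
with state $x\in\mathbb R^n$, fault $f\in\mathbb R^q$ and output $y\in\mathbb R^p$. All signals are zero for $t<0$. The zero initial state corresponds to the zero initial observer error assumed in [3]. That paper uses continuous time, but its conditions involve only $(A,L,C)$ and are the same for (1).

A pattern matrix has entries $0$, $*$ and $?$, which stand for a zero, a nonzero and an arbitrary real number. A structured system $(\mathcal A,\mathcal L,\mathcal C)$ is the family of all triples $(A,L,C)$ that fit three given patterns. These triples are its *members*.

Patterns are multiplied like matrices. The symbol $0$ behaves as usual, $*\cdot*=*$, and every other sum or product of two nonzero symbols is $?$. A product of matrices fits the product of their patterns.

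Let $\eta_i$ be the least positive integer for which $\mathcal C\mathcal A^{\eta_i-1}\mathcal L_i$ is not the zero pattern. Let $\mathcal R$ be the pattern with these $q$ columns, all initially white. If a row has exactly one nonzero symbol in the white columns, and that symbol is $*$, color its column black. We call the structured system *colorable* if all $\eta_i$ exist and all columns can be colored. This is colorability of the graph $G(\mathcal R^\top)$ in [3].

**Proposition 1** ([3, Theorems 2 and 9]). *The FDI problem for $(A,L,C)$ is solvable if and only if each sequence $CL_i,CAL_i,\dots$ has a nonzero term and the $q$ first nonzero terms are linearly independent. This holds for every member of a colorable structured system.*

### B. Tools from algebra

A set is *semialgebraic over* a field $\mathbb F\subseteq\mathbb R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $\mathbb F$. A map is semialgebraic if its graph is. By the Tarski–Seidenberg theorem [17], every set defined by a first-order formula from such sets is again semialgebraic over $\mathbb F$.

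If a point of such a set has coordinates algebraically independent over $\mathbb F$, then it is an interior point, because no nonzero defining polynomial vanishes there. Applying this to a singleton, we see that for a map $F$ semialgebraic over $\mathbb F$, the entries of $F(a)$ are algebraic over $\mathbb F(a)$.

We need two more standard results.

**Proposition 2** ([18, Ch. VIII, §5]). *Let $\mathbb K$ be a finite extension of a rational function field $\mathbb F_0(z_1,\dots,z_r)$ of characteristic zero. The derivations $\partial/\partial z_i$ extend uniquely to $\mathbb K$. Write $\mathrm dg\in\mathbb K^r$ for the gradient of $g$. Elements that are algebraically independent over $\mathbb F_0$ have linearly independent gradients. If $g$ is algebraic over $\mathbb F_0(g_1,\dots,g_k)$, then $\mathrm dg$ is a linear combination of the $\mathrm dg_i$ with coefficients in $\mathbb F_0(g,g_1,\dots,g_k)$.*

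A subring $V$ of a field $\mathbb K$ is a *valuation ring* of $\mathbb K$ if $a\in V$ or $a^{-1}\in V$ for every nonzero $a\in\mathbb K$.

**Proposition 3** (Chevalley; [19, Theorem 5.21]). *A homomorphism from a subring of a field $\mathbb K$ to an algebraically closed field extends to a valuation ring of $\mathbb K$.*

### C. Isolators and problem formulation

A *filter* of *order* $s$ and *horizon* $N$ has the form
$$\xi(0)=0,\qquad \xi(t)=F_t(\xi(t-1),y(t))\in\mathbb R^s,\qquad \hat S=H(\xi(N))\subseteq[q].\tag{2}$$
We call $(y(1),\dots,y(N))$ the *record* and $\hat S$ the *verdict*.

**Definition 4.** The filter (2) is an *isolator* for $(\mathcal A,\mathcal L,\mathcal C)$ if the following holds for every member and every $S\subseteq[q]$. When $f_i=0$ for all $i\notin S$, the verdict is $S$ for almost every choice of the values $f_i(t)$ with $i\in S$ and $0\le t<N$. For $S=\emptyset$, the verdict on the zero record must be $\emptyset$.

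A filter is *semialgebraic* if the maps $F_t$ and the level sets of $H$ are. This allows any finite computation with arithmetic, roots and comparisons, including least squares, singular values and rank tests. Some restriction is needed for the order to be meaningful, since one real number can encode a whole record by interleaving digits.

**Problem 1.** Decide whether every colorable structured system has an isolator. If so, find the worst-case horizon, and the worst-case order of a semialgebraic isolator, in terms of $n$ and $q$.

Throughout the paper we put
$$m:=n-q+1.$$

## III. A sufficient condition for the existence of an isolator

In this section we construct an isolator for a colorable structured system. Number the faults in the order in which they are colored. Give the number $i$ to the output that colors fault $i$, and discard the other outputs. Then $p=q$. For every member, $CA^jL_i=0$ for $j<\eta_i-1$, and
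$$R=\begin{bmatrix}CA^{\eta_1-1}L_1&\cdots&CA^{\eta_q-1}L_q\end{bmatrix}$$
is lower triangular with nonzero diagonal. Consequently, $S$ is the set of positions at which nonzero vectors of $\operatorname{im}R_S$ have their first nonzero entry. It therefore suffices to recover $\operatorname{im}R_S$.

Since $R$ is invertible, $\dim\ker C=m-1$. The vectors $L_i,\dots,A^{\eta_i-2}L_i$ lie in $\ker C$. They are independent, since otherwise their span would be $A$-invariant and would contain $A^{\eta_i-1}L_i$. Hence $\eta_i\le m$.

With $g_i(t):=f_i(t-\eta_i)$, we have
$$y(t)=Rg(t)+\text{a linear function of }g(1),\dots,g(t-1).\tag{3}$$
Define the *window* $Y(t)=(y(t),\dots,y(t-m))$ and the subspaces
$$\mathcal H_t=\operatorname{span}\{Y(1),\dots,Y(t)\},\qquad \mathcal U_t=\{v\in\mathbb R^q:(v,0,\dots,0)\in\mathcal H_t\}.$$

**Lemma 5.** *If $f_i=0$ for all $i\notin S$, then $\mathcal U_t\subseteq\operatorname{im}R_S$ for all $t$.*

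*Proof.* Let $\mathcal V_j$ be the space of states from which some input of $(A,L_S,C)$ keeps the outputs at times $0,\dots,j-1$ equal to zero. Then
$$\mathcal V_1=\ker C,\qquad \mathcal V_{j+1}=\ker C\cap A^{-1}(\mathcal V_j+\operatorname{im}L_S).$$
This chain decreases, and it is constant once two consecutive terms agree. As $\dim\mathcal V_1=m-1$, we get $\mathcal V_m=\mathcal V_{m+1}$.

Let $v\in\mathcal U_t$. By linearity and time invariance, some trajectory of $(A,L_S,C)$ has outputs $0,\dots,0,v$ at times $0,\dots,m$. Its initial state lies in $\mathcal V_m=\mathcal V_{m+1}$. Subtract a trajectory from the same state whose first $m+1$ outputs vanish. The difference starts from rest and has outputs $0,\dots,0,v$. By (3), it satisfies $g(\tau)=0$ for $\tau<m$, and so $v=Rg(m)\in\operatorname{im}R_S$. ∎

This lemma leads to the main result of the section.

**Theorem 6.** *Every colorable structured system with $n$ states and $q$ faults has a semialgebraic isolator of horizon $q(m+1)$ and order $q(q+1)m+1$.*

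*Proof.* Put $N=q(m+1)$. The filter stops at the first $t\in\{m,\dots,N\}$ with $Y(t)\in\mathcal H_{t-1}$. Its verdict is then the set of first nonzero positions of the nonzero vectors in $\mathcal U_{t-1}$. If it never stops, its verdict is $[q]$. Fix a member and a fault set $S$. We prove three claims.

*(a) Almost everywhere, stopping gives the correct verdict.* Fix $t\ge m$. Since $\eta_i\le m$, the values $g_i(t)$, $i\in S$, are among the free fault values. By (3), they do not affect $\mathcal H_{t-1}$, and they enter $Y(t)$ only through the term $(Rg(t),0,\dots,0)$.

Fix all other fault values. If $\operatorname{im}R_S\not\subseteq\mathcal U_{t-1}$, then $Y(t)\in\mathcal H_{t-1}$ confines the values $g_i(t)$ to a proper affine subspace. By Fubini's theorem, outside a null set, stopping at $t$ implies $\operatorname{im}R_S\subseteq\mathcal U_{t-1}$. Lemma 5 gives equality, so the verdict is $S$.

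*(b) If $S\ne[q]$, the filter stops almost everywhere.* For $S=\emptyset$ it stops at $t=m$. Otherwise, put $k=|S|$ and $\eta=\min_{i\in S}\eta_i$. Almost everywhere, the first nonzero sample is $y(\eta)$. The windows $Y(\eta),\dots,Y(m)$ are then independent, because their last nonzero blocks are in different positions. If the filter never stops, all $N-\eta+1$ windows $Y(\eta),\dots,Y(N)$ are independent.

However, $Y(t)$ is a fixed linear function of $x(t-m)$ and the active fault values at times $t-m,\dots,t-\eta$. Since $1\le k\le q-1$, the windows span a space of dimension at most
$$n+k(m-\eta+1)\le n+(q-1)m-(\eta-1)=N-\eta.$$
This is a contradiction.

*(c) The stated order suffices.* Until the filter stops, the windows from the first nonzero sample onward are independent. Hence their number is $h=\dim\mathcal H_t$. While $h\le qm$, store the last $h$ samples. They determine the record so far and occupy at most $q^2m$ coordinates.

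When $h>qm$, store instead the last $m$ samples and the non-pivot entries of a reduced echelon basis of $\mathcal H_t\subseteq\mathbb R^N$. Since $qm\ge N/2$, the number of these entries is $h(N-h)\le q^2m$.

One further coordinate, taking finitely many values, encodes $h$ and the pivot positions, or the verdict after stopping. All updates are semialgebraic. ∎

Colorability is not necessary for solvability [3, Example 2], so one might hope to assume only solvability in Theorem 6. The next counterexample rules this out.

**Example 1.** Let $n=p=q\ge2$ and let $\mathcal A$ be zero. Let $\mathcal C$ be lower triangular and $\mathcal L$ upper triangular, with $*$ on the diagonal and $?$ in the rest of the triangle. Every product $CL$ is invertible, so the FDI problem is solvable for every member by Proposition 1.

Take a matrix all of whose minors are nonzero. Each of its column permutations has an LU factorization, and hence equals $CL$ for some member. Since $y(t)=CLf(t-1)$, any two fault sets of equal size produce identical records from suitable members, after relabelling the fault signals. No isolator exists, of any order or horizon.

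## IV. A lower bound on the horizon of an isolator

We now introduce the structured system used for both lower bounds. For $n\ge q\ge2$ and $p=q$, its nonzero symbols are
$$\begin{aligned}
&\mathcal C_{ii}=\mathcal L_{ii}=* \quad(i\le q), &&\mathcal L_{qj}=\;? \quad(j<q),\\
&\mathcal A_{i,i+1}=* \quad(q\le i<n), &&\mathcal A_{ij}=\;? \quad(i\ge q,\ j\le q).
\end{aligned}\tag{4}$$
The pattern $\mathcal{CL}$ is lower triangular with $*$ on the diagonal. Thus (4) is colorable, with all $\eta_i=1$.

Consider the members in which every $*$ equals $1$. Let $\theta_0\in\mathbb R^{q-1}$ collect the arbitrary entries of $L$. For $i=1,\dots,m$, let $\theta_i\in\mathbb R^q$ collect those in row $q+i-1$ of $A$. Write $y=(u,w)$ with $u\in\mathbb R^{q-1}$ and $w\in\mathbb R$, and put
$$\theta=(\theta_0,\dots,\theta_m),\qquad \phi(t)=(u(t),y(t-1),\dots,y(t-m)).$$
Both vectors have length $D:=q(m+1)-1$. Eliminating the unmeasured states gives
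$$u_i(t)=f_i(t-1)\quad(i<q),\qquad w(t)=\theta^\top\phi(t)+f_q(t-1).\tag{5}$$
When fault $q$ is absent, $u$ is free and
$$w(t)=\theta^\top\phi(t).\tag{6}$$

If $\theta$ is known, one sample reveals $f(0)$. If it is unknown, a record satisfying (6) is also produced by any other parameter $\tilde\theta$, with $f_q(t-1)=(\theta-\tilde\theta)^\top\phi(t)$. This is why Definition 4 must exclude a null set of fault signals.

By (5), the map from all fault values to the record is a linear bijection. Hence every isolator for (4) has the following properties, with $\Theta=\mathbb R^D$.

- **(P1)** The verdict is $[q]$ for almost every record in $\mathbb R^{qN}$.
- **(P2)** There is a nonempty open set $\Theta\subseteq\mathbb R^D$ such that, for each $\theta\in\Theta$ and almost every $u(1),\dots,u(N)$, the record given by (6) has verdict $[q-1]$.

Our proofs use only these two properties. Both lower bounds therefore hold even if $\theta$ is known in advance to any fixed positive accuracy.

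**Theorem 7.** *Let $n\ge q\ge2$. Every filter satisfying (P1) and (P2), and in particular every isolator for (4), has horizon $N\ge q(m+1)$. No regularity of $F_t$ or $H$ is assumed.*

*Proof.* Suppose that $N\le D$. Choose $\theta$ so that (6) reads $w(t)=u_{q-1}(t-m)$, and let $u_i$ be a unit impulse at time $(i-1)(m+1)+1$. Then $\phi(1),\dots,\phi(D)$ are the $D$ standard unit vectors. Since minors are polynomials in $(\theta,u)$, the vectors $\phi(1),\dots,\phi(N)$ are independent on an open set of $(\theta,u)$ whose complement is null.

Modulo the differentials of $u(1),\dots,u(N)$ and $w(1),\dots,w(t-1)$, we have $\mathrm dw(t)\equiv\phi(t)^\top\mathrm d\theta$. So the map from $(\theta,u)$ to the record is a submersion on that open set. Preimages of null sets under a submersion are null. By (P1), the verdict is therefore $[q]$ for almost every $(\theta,u)$. By Fubini's theorem this contradicts (P2). ∎

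## V. A lower bound on the order of a semialgebraic isolator

This section shows that a longer horizon does not permit a much smaller filter. We first attach to the memory a space of linear equations on $\theta$. We then specialize the data so that most other outputs also obey regressions. The space turns out to constrain all these additional regressions at once, and this forces it to depend on many numbers.

Fix a semialgebraic filter of order $s$ satisfying (P1) and (P2). It is defined over a countable field $\mathbb F_0\subseteq\mathbb R$. Choose $\theta\in\Theta$ and $u(1),\dots,u(N)$ with entries jointly algebraically independent over $\mathbb F_0$, such that the record (6) has verdict $[q-1]$. Almost every choice has both properties.

Along this run, put
$$\mathbb F=\mathbb F_0(\theta),\qquad \mathbb K_t=\mathbb F\big(u(1),\xi(1),\dots,u(t),\xi(t)\big),\qquad \mathbb K=\mathbb K_N.$$
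By Section II-B, $\mathbb K_t$ is algebraic over $\mathbb F(u(1),\dots,u(t))$. Hence the entries of $u(t)$ are algebraically independent over $\mathbb K_{t-1}$. Gradients are taken with respect to all entries of $(\theta,u)$, as in Proposition 2.

Let
$$\zeta(t)=(\xi(t),y(t),\dots,y(t-m+1)).$$
This vector has $s+qm$ entries. Let $\Omega_t$ be the $\mathbb K$-span of their gradients, and define
$$J_t=\{b\in\mathbb K^D: b^\top\mathrm d\theta\in\Omega_t\}.$$
Note that $J_0=\{0\}$.

**Lemma 8.** *The subspaces $J_t$ have the following properties.*

1. *$J_t$ has a basis with entries in $\mathbb F(\zeta(t))$.*
2. *$J_t\subseteq J_{t-1}+\mathbb K\phi(t)$ for $1\le t\le N$.*
3. *$\phi(t)\in J_{t-1}$ for some $t$ with $1\le t\le N$.*

*Proof.* Choose a transcendence basis of $\mathbb F(\zeta(t))$ over $\mathbb F_0$. Its gradients are independent, and $\mathrm d\theta$ and $\mathrm d\zeta(t)$ are combinations of them with coefficients in $\mathbb F(\zeta(t))$. So $J_t$ is a coordinate projection of the kernel of a matrix over that field. This proves statement 1.

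For the other statements, suppose that
$$b^\top\mathrm d\theta\equiv\alpha^\top\mathrm du(t)+\beta\,\mathrm dw(t)\pmod{\Omega_{t-1}}.\tag{7}$$
By (6), $\mathrm dw(t)\equiv\phi(t)^\top\mathrm d\theta+\theta_0^\top\mathrm du(t)$ modulo $\Omega_{t-1}$. Therefore
$$(b-\beta\phi(t))^\top\mathrm d\theta-(\alpha+\beta\theta_0)^\top\mathrm du(t)\in\Omega_{t-1}.$$
No element of $\Omega_{t-1}$ has a component along $\mathrm du(t)$. Hence
$$\alpha=-\beta\theta_0\quad\text{and}\quad b-\beta\phi(t)\in J_{t-1}.\tag{8}$$
Since $\zeta(t)$ is algebraic over $\mathbb F_0(\zeta(t-1),y(t))$, every $b\in J_t$ satisfies a relation (7). This proves statement 2.

Next, we show that for some $t$ the entries of $y(t)$ are algebraically dependent over $\mathbb F_0(\xi(t-1))$. Define
$$Q_N=\{\xi:H(\xi)=[q-1]\},\qquad Q_{t-1}=\big\{\xi:\{y:F_t(\xi,y)\in Q_t\}\text{ has nonempty interior}\big\}.$$
These sets are semialgebraic over $\mathbb F_0$, and $\xi(N)\in Q_N$. If $\xi(t)\in Q_t$ and $y(t)$ is algebraically independent over $\mathbb F_0(\xi(t-1))$, then $\xi(t-1)\in Q_{t-1}$ by Section II-B. Independence at all times would thus give $0\in Q_0$. By repeated use of Fubini's theorem, a set of records of positive measure would have verdict $[q-1]$, contrary to (P1).

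At a time $t$ of dependence, Proposition 2 gives a relation (7) with $b=0$ and $(\alpha,\beta)\ne0$. By (8), $\beta\ne0$ and $\phi(t)\in J_{t-1}$. ∎

We turn to the specialization. Fix an integer $\kappa$ with $2\le\kappa\le q-2$, and put
$$c=q-1-\kappa,\qquad e=\kappa+qm,\qquad \mu=m\lfloor q/\kappa\rfloor.$$
Introduce new indeterminates, arranged as a $c\times e$ matrix $\Gamma$ and vectors $v(1),\dots,v(N)$ of length $\kappa$. Let $\mathbb E$ be an algebraic closure of the field that they generate over $\mathbb F$. Let $\mathbb E_t$ be the algebraic closure of $\mathbb F(\Gamma,v(1),\dots,v(t))$ in $\mathbb E$.

Define a record $\bar y=(\bar u,\bar w)$ over $\mathbb E$, zero for $t\le0$, by
$$\chi(t)=(v(t),\bar y(t-1),\dots,\bar y(t-m)),\qquad \bar u(t)=(v(t),\Gamma\chi(t)),\qquad \bar w(t)=\theta^\top\bar\phi(t),\tag{9}$$
where $\bar\phi(t)=(\bar u(t),\bar y(t-1),\dots,\bar y(t-m))$. In this record only $\kappa$ outputs are free.

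For $b\in\mathbb E^D$, let $b''$ consist of entries $\kappa+1,\dots,q-1$, and let $b'$ consist of the other $e$ entries. We split the rows of matrices in the same way. Then $\bar\phi(t)'=\chi(t)$, and every $\bar\phi(t)$ lies in
$$W=\{b\in\mathbb E^D:b''=\Gamma b'\}.$$

Direct substitution of $\bar u$ for $u$ in a basis of $J_t$ may be undefined. We use valuation rings instead, and construct them in time order so that causality is preserved.

Start with $V_0=\mathbb F$ and the inclusion $\pi:V_0\to\mathbb E_0$. Suppose that $\pi:V_{t-1}\to\mathbb E_{t-1}$ is defined on a valuation ring of $\mathbb K_{t-1}$. The ring $V_{t-1}[u(t)]$ is a polynomial ring, so we may extend $\pi$ by $\pi(u(t))=\bar u(t)$. By Proposition 3, it extends further to a homomorphism $\pi:V_t\to\mathbb E_t$ on a valuation ring $V_t$ of $\mathbb K_t$. By (6) and (9), $\phi(t)\in V_t^D$ and $\pi(\phi(t))=\bar\phi(t)$.

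Write $V=V_N$. For a subspace $J\subseteq\mathbb K^D$, let $\bar J$ be the $\mathbb E$-span of $\pi(J\cap V^D)$. This operation preserves inclusions.

**Lemma 9.** *We have $\dim\bar J=\dim J$ for every subspace $J$. Moreover, $\bar J_t$ has a basis matrix $\bar P_t$ with entries in $\mathbb E_t$ such that $\mathbb F(\bar P_t)$ has transcendence degree at most $s+qm$ over $\mathbb F$.*

*Proof.* Take a basis matrix of $J$, with $j$ columns. Since $V$ is a valuation ring, there is a nonzero $j\times j$ minor whose quotient into every other such minor lies in $V$. Multiply the basis matrix on the right by the inverse of the corresponding submatrix. By Cramer's rule, the result $P$ has entries in $V$, and it contains a $j\times j$ identity submatrix. Hence $J\cap V^D=PV^j$, and $\pi(P)$ is a basis matrix of $\bar J$.

For $J_t$, start from the basis in Lemma 8 and use $V_t$ in place of $V$. The resulting matrix $P_t$ has entries in $V_t\cap\mathbb F(\zeta(t))$. Any $s+qm+1$ of them satisfy a nonzero polynomial over $\mathbb F$. Since $\pi$ fixes $\mathbb F$, the same holds for the entries of $\bar P_t=\pi(P_t)$. ∎

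The next lemma shows that the specialized spaces become large while they still lie in $W$.

**Lemma 10.** *There is a time $\tau$ such that $\bar J_\tau\subseteq W$ and $\dim\bar J_\tau>(\kappa-1)\mu$.*

*Proof.* By (9),
$$\chi(t)=M\chi(t-1)+Bv(t),\qquad \chi(0)=0,$$
where $B$ consists of the first $\kappa$ columns of the identity and the entries of $M$ are integer polynomials in $(\theta,\Gamma)$. We claim that
$$\begin{bmatrix}B&MB&\cdots&M^{\mu-1}B\end{bmatrix}\quad\text{has full column rank.}\tag{10}$$
The entries of $(\theta,\Gamma)$ are algebraically independent over $\mathbb Q$, so it suffices to verify (10) at one numerical value. Choose the value for which $\bar y_i(t)=\bar y_{i-\kappa}(t-m)$ for $\kappa<i\le q$. Then $\bar y_{i+a\kappa}(t)=v_i(t-am)$ for $i\le\kappa$ and $0\le a<\lfloor q/\kappa\rfloor$. Thus, for any input sequence, $\chi(\mu)$ lists all entries of $v(1),\dots,v(\mu)$. This proves (10).

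By statement 3 of Lemma 8, there is a first time $T\ge1$ with $\bar\phi(T)\in\bar J_{T-1}$. For $1\le t<T$, the specialization of $J_{t-1}+\mathbb K\phi(t)$ contains $\bar J_{t-1}+\mathbb E\bar\phi(t)$. The latter has dimension $\dim J_{t-1}+1$, so the two are equal by Lemma 9. Statement 2 of Lemma 8 now gives
$$\bar J_t\subseteq\bar J_{t-1}+\mathbb E\bar\phi(t)\qquad(1\le t<T).\tag{11}$$
In particular, $\bar J_t\subseteq W$ for all $t<T$.

Put $\nu=\min(\mu,T)$, $\tau=T-\nu$ and $j=\dim\bar J_\tau$. By (11) and the choice of $T$, there are $a_1,\dots,a_{\nu-1}\in\mathbb E$ and $z\in\mathbb E^j$ such that, with $a_0=1$,
$$\sum_{i=0}^{\nu-1}a_i\chi(T-i)=\bar P_\tau'z.$$
Expanding the left side from time $\tau$ gives
$$\sum_{r=0}^{\nu-1}M^rB\left(\sum_{i=0}^{\nu-1-r}a_iv(T-r-i)\right)=\bar P_\tau'z-\sum_{i=0}^{\nu-1}a_iM^{\nu-i}\chi(\tau).$$

The right side has entries in the field $\mathbb G=\mathbb E_\tau(a_1,\dots,a_{\nu-1},z)$. By (10), so does each inner sum on the left. Taking $r=\nu-1,\dots,0$ in turn and using $a_0=1$, we find that $v(\tau+1),\dots,v(T)$ have entries in $\mathbb G$.

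These $\kappa\nu$ entries are algebraically independent over $\mathbb E_\tau$, while $\mathbb G$ is generated over $\mathbb E_\tau$ by $\nu-1+j$ elements. Hence $j\ge(\kappa-1)\nu+1$. Since $\bar J_0=\{0\}$, this forces $\tau>0$, and so $\nu=\mu$. ∎

Combining the last two lemmas gives the main result of the paper.

**Theorem 11.** *Let $n\ge q\ge2$. Every semialgebraic filter satisfying (P1) and (P2), and in particular every semialgebraic isolator for (4), has order*
$$s\ \ge\ \Big(1-\frac{3}{\sqrt q}\Big)\,q^2\,(n-q+1),$$
*whatever its horizon.*

*Proof.* The bound is trivial for $q\le9$. Let $q\ge10$ and $\kappa=\lceil\sqrt q\,\rceil$. Take $\tau$ from Lemma 10 and put $j=\dim\bar J_\tau$. The inclusion $\bar J_\tau\subseteq W$ says that
$$\bar P_\tau''=\Gamma\bar P_\tau'.$$
Since $\bar P_\tau$ has rank $j$, so does $\bar P_\tau'$. Therefore $j$ columns of $\Gamma$ are rational functions of $\bar P_\tau$ and the other $e-j$ columns. The $ce$ entries of $\Gamma$ are algebraically independent over $\mathbb F$, so Lemma 9 yields $ce\le s+qm+c(e-j)$. Hence
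$$s+qm\ \ge\ cj\ \ge\ (q-1-\kappa)(\kappa-1)\lfloor q/\kappa\rfloor\,m.$$

From $\sqrt q\le\kappa\le\sqrt q+1$ we obtain $q-1-\kappa\ge q-\sqrt q-2>0$ and
$$(\kappa-1)\lfloor q/\kappa\rfloor\ \ge\ \Big(1-\frac1\kappa\Big)(q-\kappa+1)\ \ge\ (\sqrt q-1)^2.$$
It follows that
$$\frac sm\ \ge\ (q-\sqrt q-2)(\sqrt q-1)^2-q\ =\ q^2-3q^{3/2}+3\sqrt q-2\ \ge\ q^2-3q^{3/2}.\qquad∎$$

Theorems 6, 7 and 11 together answer Problem 1.

**Corollary 12.** *Over colorable structured systems with $n$ states and $q\ge2$ faults, the worst-case minimal horizon of an isolator is exactly $q(n-q+2)$. The worst-case minimal order of a semialgebraic isolator is $(1+O(q^{-1/2}))\,q^2(n-q+1)$, uniformly in $n$. Its maximum over $q$ is $(4/27+o(1))n^3$.*

*Proof.* The first two statements restate the theorems. For the last one, the upper bound $q(q+1)(n-q+1)+1$ is at most $4n^3/27+O(n^2)$, and the lower bound matches it asymptotically at $q=\lfloor2n/3\rfloor$. ∎

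The lower bounds also apply to digital filters for the continuous-time model of [3].

**Corollary 13.** *Consider $\dot x=Ax+Lf$, $y=Cx$, $x(0)=0$, with pattern (4) and faults constant on each interval $[t,t+1)$, $t\in\mathbb Z$. Every isolator fed with $y(1),\dots,y(N)$ obeys the bound of Theorem 7. If it is semialgebraic, it also obeys the bound of Theorem 11.*

*Proof.* For the member with all $*$ entries equal to $1$ and all $?$ entries equal to $0$, we have $y(t)-y(t-1)=f(t-1)$. This gives (P1).

Now let $f_q=0$, and keep all $*$ entries equal to $1$. The signal $u$ is continuous and piecewise linear, and its samples are an invertible linear function of the fault values. The $?$ entries can make the transfer function from $u$ to $w$ equal to $\alpha^\top+\sum_{i=1}^m\beta_i^\top/(\sigma-\lambda_i)$, for arbitrary real vectors $\alpha,\beta_i$ and distinct $\lambda_i<0$.

For a piecewise linear input, sampling turns $1/(\sigma-\lambda)$ into
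$$\frac{a+bz}{z-\exp\lambda}=b+\frac{a+b\exp\lambda}{z-\exp\lambda},$$
where $a,b>0$ depend only on $\lambda$. The sampled systems therefore realize (6) for every $\theta$ whose denominator $z^m-\sum_{i=1}^m(\theta_i)_qz^{m-i}$ has $m$ distinct roots in $(0,1)$. These $\theta$ form a nonempty open set, which gives (P2). ∎

We close this section with a numerical illustration.

**Example 2.** Take (4) in discrete time with $n=150$ and $q=100$. With known parameters, the observer of [3] has $150$ states. With unknown parameters, the minimal horizon is $5{,}200$, and the minimal order of a semialgebraic isolator lies between $357{,}000$ and $515{,}101$. The matrices $A$, $L$ and $C$ have $52{,}500$ entries in total. So a semialgebraic filter that stores only an observer state and an estimate of each entry cannot be an isolator.

## VI. Conclusion

We have shown that the colorability condition of [3] gives a single FDI filter for a whole structured system, while solvability for each member does not. For noise-free discrete-time systems started from rest, we determined the worst-case number of samples exactly for $q\ge2$. We also determined the worst-case order of a semialgebraic filter asymptotically as $q$ grows. That order can be cubic in the order of the plant, and waiting longer does not reduce its leading term.

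The order bound concerns exact verdicts at a finite time. It does not cover filters that converge only asymptotically or that may err with positive probability. The exact order for fixed $q$ remains open, as does the extension of Theorem 11 to smooth non-algebraic updates and to continuous-time filters. Another open problem is to characterize all structured systems that admit an isolator.
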